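\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\Dy}{\mathcal{D}}

\title{The complexity of Monte Carlo integration with control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control variates reduce the variance of Monte Carlo integration, but they have to be evaluated and fitted. We determine, up to constant factors, the smallest error that a randomized algorithm can guarantee when all evaluations of the integrand and of the control variates are charged to a common budget. The answer is an explicit function of the budget, the price of the integrand, the size of the control variates and a bound $s_m$ on the standard deviation left by the first $m$ of them. With bounded control variates, the Monte Carlo rate can be improved if and only if $\liminf m s_m^2=0$. For uniformly bounded ones and power laws beyond that threshold, the optimal exponent is half of what it would be if they were free. Past a leverage threshold, knowing the integral of a control variate no longer helps, and a multilevel method is optimal. The lower bounds cover nonlinear algorithms that choose their points and their control variates adaptively.
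\end{abstract}

\section{Introduction}

The accuracy of an integration rule is customarily measured against the number $n$ of evaluations of the integrand. By this standard, control variates are very effective. If $m$ functions with known integrals approximate the integrand up to a residual with standard deviation $\sigma_m$, one may hope for an error of order $\sigma_m n^{-1/2}$. Portier and Segers \cite{PS} proved a central limit theorem at this rate for the ordinary least squares estimator, with $m\to\infty$ subject to a leverage condition. Non-asymptotic bounds followed in \cite{LPS}. Suitable sampling densities allow $m$ to be proportional to $n$, either up to a logarithm \cite{CM,MN,Nak,NSU} or up to a constant \cite{Krieg}. If $\sigma_m$ is of order $m^{-\alpha}$, the error is then of order $n^{-\alpha-1/2}$.

This count leaves out the work spent on the control variates, which could have paid for a larger sample. The issue is raised in \cite[Section~4]{PS}. Least squares takes $\Oh(nm^2)$ operations, and so it overtakes naive Monte Carlo at equal cost if $\sigma_m=\oh(m^{-1})$. For control variates with localized supports, $\sigma_m=\oh(m^{-1/2})$ is shown there to suffice. These comparisons concern one estimator, whereas there are many conceivable ways to economize. One could evaluate only a few control variates at each point, choose them after seeing the value of the integrand, fit the coefficients from incomplete data, or select the points with care. The question we address is how much can be gained from control variates by any method, once they are paid for.

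Parts of the answer are known. The product of variance and cost is the classical measure of the efficiency of a given estimator \cite{GW}. For orthonormal control variates and a suitable sampling density, the fit can be computed in about $nm$ operations \cite{Krieg,Nak}. For surrogates with unknown integrals there are multilevel methods \cite{Giles,Heinrich}, and the best linear unbiased estimator is known when the covariances are given \cite{SU}. The classical lower bounds for arbitrary randomized algorithms charge only for the integrand, at a fixed price \cite{Bakh} or at a price that depends on the point \cite{CDMR}. Regression with a charge for each observed attribute has been studied for the purpose of prediction \cite{CSS,HK}. We know of no earlier lower bound for integration that covers all algorithms and charges for the control variates.

Our main result gives the order of the minimax error for every budget $T$ and every price $c$ of the integrand, a control variate having unit price. Suppose that the control variates $h_j$ are well conditioned, that $h_j^2\le Q_j$, where $Q_j=\infty$ is allowed, and that $\sigma_m\le s_m$ for a sequence that decays at most polynomially. The error is then of order
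\[
 \frac1{\sqrt T}\ \min_{m\max(c,m)\le T}\Bigl\{s_m\sqrt{c+m}+\sum_{k\le m:\ kQ_k>T}s_k\sqrt k\Bigr\},
\]
where $m$ and $k$ run through the powers of two. The first term says that no scheme of partial evaluation avoids paying for $m$ control variates at each point. The constraint is the price of learning the coefficients. The sum is the error of a multilevel method, and it involves the control variates whose leverage is too high for the budget. The bound is attained by an unbiased estimator that uses only independent draws from the underlying distribution and, for $T\ge c^2$, only $\Oh(T)$ arithmetic operations.

Section~\ref{sec:model} describes the model of computation and Section~\ref{sec:main} states the results. The algorithm is given in Section~\ref{sec:alg}. Section~\ref{sec:ex} contains examples, Section~\ref{sec:concl} lists some questions that remain open, and Section~\ref{sec:proofs} contains the proofs.

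\section{Integration under a budget}\label{sec:model}

\subsection{Control variates}

On a probability space $(S,\mathcal S,P)$, an \emph{instance} consists of an integrand $f\in L^2(P)$ and control variates $h_1,h_2,\ldots\in L^2(P)$ with $P(h_j)=0$. The target is $\mu=P(f)$. Put $h_0=1$, let $f_m$ be the orthogonal projection of $f$ on the span of $h_0,\ldots,h_m$, and write
\[
 \eps_m=f-f_m,\qquad \sigma_m=\|\eps_m\|,
\]
where $\|\cdot\|$ is the norm of $L^2(P)$. For $A\in\mathcal S$, put $\|g\|_A=\|g\1_A\|$. The symbol $P_n$ denotes the empirical distribution of $n$ independent draws from $P$. The leverage function of \cite{PS} is
\[
 q_m=(h_1,\ldots,h_m)\,G_m^{-1}\,(h_1,\ldots,h_m)',\qquad G_m=(P(h_ih_j))_{i,j=1}^m .
\]

\subsection{Algorithms and their cost}

An \emph{algorithm} is a measurable, randomized, sequential procedure. At each step it chooses a point $x\in S$ and asks either for $f(x)$, at a cost $c\ge1$, or for a single value $h_j(x)$, at a cost $1$. Its choices may depend on all earlier answers, and it may return to earlier points. It decides when to stop, and then returns an estimate $\hat\mu$. It learns about the instance only through these evaluations.

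In defining the minimax error we take $S=[0,1)$ with the Lebesgue measure and allow any choice of points. Computation is free in the lower bounds. The algorithm that attains them works on any probability space, and we count its arithmetic operations too. Drawing a point from $P$, or a uniform random number, counts as one operation.

\section{The optimal error for a given budget}\label{sec:main}

\subsection{Set-up}

Fix $\lambda\ge2$, $D\ge1$ and a sequence $11\le Q_1\le Q_2\le\cdots\le\infty$. Fix also a positive nonincreasing sequence $(s_m)_{m\ge0}$ such that
\begin{equation}\label{eq:doubling}
 s_0\le Ds_1,\qquad s_m\le Ds_{2m}\quad(m\ge1).
\end{equation}
The numbers $2$ and $11$ only serve to leave room for the hard instances.

\begin{condition}[Conditioning]\label{c:gram}
The eigenvalues of every $G_m$ lie in $[1/\lambda,\lambda]$.
\end{condition}

\begin{condition}[Envelope]\label{c:env}
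For every $j\ge1$, we have $\sup_{x\in S}h_j(x)^2\le Q_j$.
\end{condition}

\begin{condition}[Approximation]\label{c:app}
For every $m\ge0$, we have $\sigma_m\le s_m$.
\end{condition}

For $T\ge c$, define
\[
 e(T)=\inf\,\sup\,\{\E(\hat\mu-\mu)^2\}^{1/2}.
\]
The supremum is over all instances satisfying Conditions~\ref{c:gram}--\ref{c:app}. The infimum is over all algorithms whose expected cost on each such instance is at most $T$. The algorithm may depend on $c$, $\lambda$, $(Q_j)$ and $(s_m)$. Unless stated otherwise, the constants implied by $\lesssim$ and $\asymp$ depend only on $\lambda$ and $D$.

\subsection{Two thresholds}

Let $\Dy=\{1,2,4,\ldots\}$. Sums and minima over $k$ are over $\Dy$. Put
\[
 M_T=\max\{m\in\Dy: m\max(c,m)\le T\},\qquad K_T=\min\{k\in\Dy:kQ_k>T\}.
\]
Roughly, $M_T$ is the size of the largest square regression problem whose entries the budget can pay for. From $K_T$ on, the budget no longer allows $Q_k$ evaluations of each of $k$ control variates, so that their peaks may go unnoticed. For $M,K\in\Dy$, define
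\begin{equation}\label{eq:Phi}
 \Phi(M,K)=\min_{m\in\Dy,\ m\le M}\Bigl\{s_m\sqrt{c+m}+\sum_{K\le k\le m}s_k\sqrt k\Bigr\},
 \qquad \kappa_M=\min_{k\le M}\,(c+k)s_k^2,
\end{equation}
and write $\Phi_T=\Phi(M_T,K_T)$.

\subsection{Main results}

\begin{theorem}[Complexity]\label{t:main}
For all $T\ge c\ge1$, we have $e(T)\asymp\Phi_T/\sqrt T$.
\end{theorem}

\begin{corollary}[When control variates pay]\label{cor}
Let $c$ be fixed and let every $Q_j$ be finite. Then $e(T)=\oh(T^{-1/2})$ as $T\to\infty$ if and only if $\liminf_{m\to\infty}ms_m^2=0$.
\end{corollary}

The upper bound is constructive.

\begin{theorem}[Attainment]\label{t:upper}
Under Conditions~\ref{c:gram}--\ref{c:app}, on any probability space, the estimator of Section~\ref{sec:alg} is unbiased, has expected cost $\lesssim T$ and has variance $\lesssim\Phi_T^2/T$. If $T\ge c^2$, its expected number of arithmetic operations is also $\lesssim T$.
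\end{theorem}

If $Q_j\le Bj$, then $K_T\ge M_T/\sqrt B$, and $\Phi_T^2$ is of the order of $\kappa_{M_T}$, with constants depending also on $B$. In this case, complete knowledge of the distribution of the control variates would not help.

\begin{theorem}[Orthonormal control variates]\label{t:ortho}
There is a fixed distribution of $(h_1,h_2,\ldots)$, under which these functions are orthonormal and bounded by $\sqrt{11}$, such that the bound $e(T)^2\gtrsim\kappa_{M_T}/T$ holds even when the instances are restricted to have control variates with this distribution.
\end{theorem}

Below both thresholds, confidence intervals can be obtained with a negligible part of the budget spent on fitting.

\begin{theorem}[Asymptotic normality]\label{t:clt}
Fix $c$ and an instance satisfying Conditions~\ref{c:gram}--\ref{c:app} with $s_m=\sigma_m$. Let $m=m_T\in\Dy$ satisfy $m\max(c,m,Q_m)=\oh(T)$ and put $n=\lfloor T/(c+m)\rfloor$. Suppose that $P[\eps_m^2\1\{|\eps_m|>\delta\sigma_m\sqrt n\}]=\oh(\sigma_m^2)$ for every $\delta>0$. A linear combination $\bar g$ of $h_0,\ldots,h_m$ can be computed with expected cost and operation count $\oh(T)$ such that $\hat\mu=P(\bar g)+P_n(f-\bar g)$ satisfies
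\[
 \sqrt{\frac{T}{c+m}}\ \frac{\hat\mu-\mu}{\sigma_m}\rightsquigarrow\mathcal N(0,1),\qquad T\to\infty.
\]
The same holds if $\sigma_m$ is replaced by the sample standard deviation of $f-\bar g$.
\end{theorem}

\subsection{Discussion}

\begin{remark}[The leverage condition]\label{r:lev}
Suppose that $Q_m\ge150m$ for all $m$. The hard instances in our proofs then satisfy $\sup q_m\le Q_m$. Conversely, this bound implies $h_m^2\le\lambda Q_m$. Theorem~\ref{t:main} therefore remains true if Condition~\ref{c:env} is replaced by $\sup q_m\le Q_m$. The threshold $K_T$ then corresponds to $m\sup q_m\approx T$. This is the boundary of the leverage condition $m\sup q_m=\oh(n)$ of \cite{PS}, with the budget in place of the sample size.
\end{remark}

\begin{remark}[Unknown integrals]\label{r:unknown}
The algorithm does not use the integrals of the $h_j$ with $j>K_T/2$. If $Q_1=\infty$, its version (b) uses none of these integrals, and it does not need Condition~\ref{c:gram}. In that case Theorem~\ref{t:main} also gives the complexity of integration with arbitrary square-integrable surrogates whose means and covariances are unknown, including the cost of the pilot study.
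\end{remark}

\begin{remark}[The idea of the lower bounds]
Consider an integrand containing a sum $\sum_j Z_j/j$ of independent control variates. Whichever $w$ of them are evaluated at a point, a change of order one in the value of the integrand can be offset by bounded changes in $\Oh(w)$ others. The information gained at a point is thus at most proportional to the amount spent there. Points at which nearly all terms are evaluated need a separate defence. We use either an unknown step function, as in \cite{Bakh}, or rare peaks in the control variates that conceal a bias in their typical values.
\end{remark}

\section{An optimal algorithm}\label{sec:alg}

\subsection{A step that is usually skipped}

Fix $k\in\Dy$ and write $h=(h_0,\ldots,h_k)'$. Let $\Gamma$ be a positive semidefinite matrix with Moore--Penrose inverse $\Gamma^+$, and put $\ell=h'\Gamma^+h$. Let $A\in\mathcal S$ be a set on which $h$ belongs to the range of $\Gamma$ and $\ell\le1$. A \emph{step} acts on a coefficient vector $\beta$ as follows. Draw $X$ from $P$. With probability $\ell(X)\1_A(X)$, evaluate $f(X)$ and replace $\beta$ by
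\begin{equation}\label{eq:step}
 \beta+\frac{f(X)-\beta'h(X)}{\ell(X)}\,\Gamma^+h(X).
\end{equation}
Otherwise leave $\beta$ unchanged. A \emph{run of length $N$} performs a number of steps drawn uniformly from $\{0,\ldots,N-1\}$ and returns the function $\beta'h$. This is the randomized Kaczmarz method \cite{SV}, implemented by rejection as in \cite{NSW} and restricted to $A$.

The \emph{diagonal case} is
\begin{equation}\label{eq:diag}
 \Gamma=R\operatorname{diag}(1/a_0,\ldots,1/a_k),\qquad A=\Bigl\{\max_{j\le k}h_j^2\le R\Bigr\},
\end{equation}
where $a_j>0$, $\sum_ja_j\le1$ and $R\ge\max(c,k)$. Here $\ell=\sum_ja_jh_j^2/R$ need not be computed in order to decide whether to skip. Pick the index $j$ with probability $a_j$, and skip with the remaining probability. Evaluate $h_j(X)$ and continue with probability $\min\{h_j(X)^2/R,1\}$. Only then evaluate $h(X)$ and $f(X)$, and apply \eqref{eq:step} if $X\in A$. The probability of continuing is at most $\lambda/R$. After a table for sampling $j$ has been set up in $\Oh(k)$ operations, a step therefore has expected cost and operation count $\lesssim1$.

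\subsection{Fitting}

Let $m$ attain the minimum in the definition of $\Phi_T$. Put $K=K_T$, $\Sigma=\sum_{K\le k\le m}s_k\sqrt k$ and $W=6D^2$. We construct functions $g_k$ and decreasing sets $A_k$ for $k\le m$. Doubling the dimension from one fit to the next is borrowed from \cite{Krieg}. Start with the constant function $g_{1/2}=f(X_0)$, where $X_0$ is drawn from $P$, and put $A_{1/2}=S$, $f_{1/2}=f_0$ and $s_{1/2}=s_0$.

\paragraph{Levels $k\le m$ with $k<K$.}
Use \eqref{eq:diag} with $a_j=1/(k+1)$ and $R=\max(c,k,Q_k)$, so that $A_k=S$. Let $g_k$ be the result of a run of length $\lceil W\lambda(k+1)R\rceil$ started at $g_{k/2}$.

\paragraph{Levels $K\le k\le m$.}
Use version (a) if $T\ge c^2$ and version (b) otherwise. Version (b) is valid for every $T\ge c$, but takes more arithmetic.

(a) For $0\le j\le m$, let $k(j)$ be the smallest element of $\Dy$ that is at least $\max(j,K)$, and put
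\[
 a_j=\frac{s_{k(j)}}{2\Sigma\sqrt{k(j)}},\qquad R=\sqrt T .
\]
These weights sum to at most one. Define $\Gamma$ and $A_k$ by \eqref{eq:diag}, and let $g_k$ be the result of a run of length $\lceil T\rceil$ started at $g_{K/2}$. The runs for all levels share their random draws. When a step with index $j$ continues, we evaluate $f,h_1,\ldots,h_m$ at $X$ and update every level $k\ge j$ for which $X\in A_k$.

(b) Draw $n_0=\lceil c\rceil$ new points and put $\Gamma=\sum_{i\le n_0}h(X_i)h(X_i)'\1_{A_{k/2}}(X_i)$. Let $A_k$ consist of the $x\in A_{k/2}$ for which $h(x)$ is in the range of $\Gamma$ and $\ell(x)\le1$. Let $g_k$ be the result of a run of length $\lceil Wn_0\rceil$ started at $g_{k/2}$.

\subsection{Integrating}

Put $k_0=\min(m,K/2)$. Define the surrogates
\[
 \phi_k=g_k\1_{A_k}+f\1_{A_k^c}\quad(k=k_0,2k_0,\ldots,m),\qquad \phi_{2m}=f.
\]
Thus $\phi_k$ falls back on the integrand at points of high leverage. The estimator is
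\begin{equation}\label{eq:est}
 \hat\mu=P(g_{k_0})+\sum_{k=k_0,2k_0,\ldots,m}P_{n_k}(\phi_{2k}-\phi_k),
\end{equation}
with a new sample for each term. The integral $P(g_{k_0})$ is the coefficient of $h_0$ in $g_{k_0}$. The sample sizes follow the usual multilevel rule \cite{Giles}:
\[
 n_k=\Bigl\lceil\frac{Tt_k}{\Psi\sqrt{w_k}}\Bigr\rceil,\qquad\Psi=\sum_{k=k_0,2k_0,\ldots,m}t_k\sqrt{w_k}.
\]
Here $w_k=k$ for $k<m$ and $w_m=c+m$. We take $t_k=s_k+\Sigma T^{-1/4}$ if version (a) was used and $t_k=s_k$ otherwise.

\section{Examples}\label{sec:ex}

Throughout this section, $s_m=(m+1)^{-\alpha}$ with $\alpha>0$. Constants may depend on the fixed parameters of each example.

\begin{example}[Power laws]\label{ex:power}
Let $c$ be fixed and $Q_j\asymp j^\rho$ with $\rho\ge0$. Then
\[
 e(T)\asymp T^{-r},\qquad r=\frac12+\frac{(\alpha-1/2)_+}{1+\max(\rho,1)} .
\]
For $\alpha\le1/2$, naive Monte Carlo has the optimal rate, although the control variates approximate the integrand arbitrarily well. For $\alpha>1/2$ and $\rho\le1$, we obtain $r=(\alpha+1/2)/2$, half of the exponent for free control variates.
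\end{example}

\begin{example}[Polynomials]
The normalized Legendre polynomials satisfy $h_j^2\le2j+1$. The theory in \cite{PS} requires $m=\oh(n^{1/3})$ for them. With $nm^2$ operations and $\alpha>1$, it gives errors approaching $T^{-(2\alpha+3)/10}$. Theorem~\ref{t:upper} gives $T^{-(2\alpha+1)/4}$ for $\alpha>1/2$, and Theorem~\ref{t:clt} allows every $m=\oh(n)$. The same comparison applies to the tensor products considered in \cite{PS}, for which $\sup h_j^2=\Oh(j)$. In dimension $d$, it then suffices that the integrand has more than $d/2$ continuous derivatives, rather than more than $d$.
\end{example}

\begin{example}[Unbounded control variates]
Let $Q_1=\infty$, which accommodates Hermite polynomials, and let $T\ge c^2$. Uniformly in $c$ and $T$,
\[
 T\,e(T)^2\asymp
 \begin{cases}
 c^{1-2\alpha}&\text{if }\alpha<1/2,\\
 \log^2(2c)&\text{if }\alpha=1/2,\\
 1&\text{if }\alpha>1/2.
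 \end{cases}
\]
For naive Monte Carlo, the corresponding quantity is of order $c$. Control variates can thus cancel the price of the integrand, but they cannot guarantee a better rate. The three cases are those of the multilevel complexity theorem \cite{Giles}. In the present model, no algorithm can remove the squared logarithm. For uniformly bounded control variates it is absent.
\end{example}

\begin{example}[Expensive integrands]
Let $Q_1=\infty$, $\alpha>1/2$ and $c\le T\le c^2$, and put $n=T/c$. Then
\[
 e(T)\asymp n^{-\alpha-1/2}+T^{-1/2}.
\]
The rate for free control variates is available without any leverage condition, until it reaches the error of $T$ ordinary Monte Carlo draws.
\end{example}

\section{Concluding remarks}\label{sec:concl}

Theorem~\ref{t:main} settles the choice between more points and more control variates when the latter are accessed by evaluation. It is a worst-case statement, and it leaves the following matters aside.

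\paragraph{Additional structure.}
Fast transforms or known local supports give access to many control variates at once. They lie outside the model and can beat its bounds. Within the model, we have not determined the complexity when the Gram matrices are known exactly and $Q_j$ grows faster than $j$. The hard instances for that range are well conditioned but not orthonormal.

\paragraph{Adaptation.}
The choice of $m$, of the sample sizes and of the weights in version (a) uses the sequence $(s_m)$. We do not know whether a single algorithm can attain the bound for all sequences simultaneously.

\paragraph{Selection.}
Condition~\ref{c:app} orders the control variates in advance. If the useful ones have to be found in a large dictionary, as in \cite{LPS}, the cost of the search has to be accounted for as well.

\section{Proofs}\label{sec:proofs}

We first record that the thresholds matter only up to constant factors:
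\begin{equation}\label{eq:stable}
 \Phi(M,K)\le D\,\Phi(2M,K),\quad\Phi(M,K)\le(1+D)\,\Phi(M,2K),\quad\kappa_M\le D^2\kappa_{2M}.
\end{equation}
For the first and third inequalities, replace the candidate $2M$ by $M$ and use \eqref{eq:doubling}. For the second, the additional term $s_K\sqrt K$ is at most $s_m\sqrt{c+m}$ if $m=K$, and at most $Ds_{2K}\sqrt{2K}$ if $m>K$. The definitions also give $M_{2T}\le2M_T$ and $K_{2T}\le2K_T$. In particular, $\Phi_T\lesssim\Phi_{2T}$.

\subsection{Upper bounds}

\begin{lemma}\label{l:step}
Write $f_k=\beta_k'h$ and $v=\beta-\beta_k$, and let $v_+$ be the value of $v$ after one step. Then
\begin{equation}\label{eq:identity}
 \E(v_+'\Gamma v_+)=v'\Gamma v+\|\eps_k\|_A^2-\|v'h\|_A^2 .
\end{equation}
The result $g$ of a run of length $N$ started at $\beta$ satisfies
\begin{equation}\label{eq:run}
 \E\|g-f_k\|_A^2\le\sigma_k^2+v'\Gamma v/N .
\end{equation}
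\end{lemma}

\begin{proof}
On $A$ we have $\Gamma\Gamma^+h=h$ and $\ell>0$. Since $f-\beta'h=\eps_k-v'h$, an update changes $v'\Gamma v$ by
\[
 \frac{2(\eps_k-v'h)v'h+(\eps_k-v'h)^2}{\ell}=\frac{\eps_k^2-(v'h)^2}{\ell}.
\]
Multiply by $\ell\1_A$ and integrate to get \eqref{eq:identity}. Summing over $N$ steps and dropping the nonnegative final value of $v'\Gamma v$ gives \eqref{eq:run}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Put $d_k=\E\|g_k-f_k\|_{A_k}^2$, so that $d_{1/2}\le s_{1/2}^2$. We show that fitting has expected cost $\lesssim T$ and that
\begin{equation}\label{eq:fit}
 d_k\lesssim t_k^2,\qquad\E P(A_k^c)\lesssim k/c\qquad(k_0\le k\le m).
\end{equation}

\emph{Levels $k<K$.} The initial vector $v$ represents $g_{k/2}-f_k$. By Condition~\ref{c:gram}, $v'\Gamma v\le\lambda(k+1)R\|g_{k/2}-f_k\|^2$. Since $\|f_k-f_{k/2}\|\le s_{k/2}$, inequality \eqref{eq:run} yields
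\begin{equation}\label{eq:rec}
 d_k\le s_k^2+W^{-1}\E\|g_{k/2}-f_k\|_{A_{k/2}}^2\le s_k^2+2W^{-1}(d_{k/2}+s_{k/2}^2).
\end{equation}
By induction and \eqref{eq:doubling}, $d_k\le2s_k^2$. The expected cost and operation count at level $k$ are $\lesssim k\max(c,k,Q_k)$. This quantity is at most $T$ and at least doubles from one level to the next, so the total is $\lesssim T$.

\emph{Version (a).} Here $R\ge\max(c,m)$. Updating all levels takes $\Oh(m)$ operations, so the runs together have expected cost and operation count $\lesssim T$. Markov's inequality gives $P(A_k^c)\le\lambda k/R\le\lambda k/c$.

The initial vector $v$ at level $k$ represents $g_{K/2}-f_k$, and hence $\E\sum_{j\le K}v_j^2\lesssim s_K^2$. For $k'\in\Dy$ with $K<k'\le k$, its coordinates with index $j>k'/2$ agree with those of $f_{k'/2}-f_k$. Their squares therefore sum to at most $\lambda s_{k'/2}^2$. Consequently,
\[
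 \E(v'\Gamma v)\lesssim R\sum_{K\le k'\le k}s_{k'}^2\,\frac{\Sigma\sqrt{k'}}{s_{k'}}\le R\Sigma^2 ,
\]
and \eqref{eq:run} gives $d_k\lesssim s_k^2+\Sigma^2T^{-1/2}$.

\emph{Version (b).} Since the points defining $\Gamma$ are new, $\E(v'\Gamma v)=n_0\E\|g_{k/2}-f_k\|^2_{A_{k/2}}$. Thus \eqref{eq:rec} holds again, and $d_k\le2s_k^2$.

For the cost we use a leave-one-out argument, as in \cite{Uniform}. Add one more independent point $X$, and consider the matrix whose $n_0+1$ rows are the values of $h'\1_{A_{k/2}}$. The diagonal entries of its hat matrix sum to at most $k+1$, so by exchangeability the last one has expectation at most $(k+1)/(n_0+1)$. For $X\in A_{k/2}$, that entry equals $\ell(X)/\{1+\ell(X)\}$ if $h(X)$ is in the range of $\Gamma$, and equals one otherwise. It follows that
\[
 \E\{P(A_{k/2}\setminus A_k)+P(\ell\1_{A_k})\}\le2(k+1)/c .
\]
Summing over levels gives the second bound in \eqref{eq:fit}. Membership of $A_k$ is determined by $h_1,\ldots,h_k$. Level $k$ thus takes $\lesssim ck$ evaluations of control variates and, in expectation, $\lesssim k$ evaluations of $f$. The total expected cost is $\lesssim cm\le T$.

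\emph{Integration.} Given the fits, the expectations in \eqref{eq:est} telescope to $\mu$. By \eqref{eq:fit}, $\E\|f-\phi_k\|^2\le2s_k^2+2d_k\lesssim t_k^2$, and hence $\E\|\phi_{2k}-\phi_k\|^2\lesssim t_k^2$. For $k<m$, evaluating $\phi_{2k}-\phi_k$ requires $2k$ control variates, and requires $f$ only outside $A_{2k}$. Its expected cost is $\lesssim w_k$ by \eqref{eq:fit}, and the same is true for $k=m$. Therefore
\[
 \Var(\hat\mu)\lesssim\sum t_k^2/n_k\le\Psi^2/T,\qquad \sum n_kw_k\le T+\sum w_k\lesssim T .
\]
Unless version (b) is used, the second bound also controls the operation count. Finally, $\sum s_k\sqrt{w_k}\lesssim\Phi_T$ by \eqref{eq:doubling}, and in version (a) we have $\Sigma T^{-1/4}\sum\sqrt{w_k}\lesssim\Sigma$. Hence $\Psi\lesssim\Phi_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Put $\gamma=(m+1)\max(c,m,Q_m)$ and choose integers $r\to\infty$ with $r^2\gamma=\oh(T)$. Eventually $m<K_T$, and the fitting procedure produces $g_m$ with $\E\|g_m-f_m\|^2\le2\sigma_m^2$ for an expected effort $\lesssim\gamma$. Starting from $g_m$, perform $r$ independent sequences of $\lceil r\lambda\gamma\rceil$ further steps with $\Gamma=\gamma I$. Let $\bar g$ be the average of the $r$ final functions. The expected effort is $\lesssim r^2\gamma$.

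Since $P(\eps_mh)=0$, a step satisfies $\E v_+=\{I-P(hh')/\gamma\}v$. The eigenvalues of $P(hh')$ lie in $[1/\lambda,\gamma]$, so each sequence contracts the conditional mean of $v$ by a factor at most $e^{-r}$. By \eqref{eq:identity},
\[
 \E|v_+|^2\le\{1-1/(\lambda\gamma)\}|v|^2+\sigma_m^2/\gamma,
\]
so the second moment of $v$ remains $\lesssim\sigma_m^2$. Hence $\E\|\bar g-f_m\|^2\lesssim(e^{-2r}+1/r)\sigma_m^2$. As the final sample is independent of $\bar g$,
\[
 \hat\mu-\mu=P_n(\eps_m)+\oh_\pr(\sigma_m/\sqrt n),\qquad P_n\{(\bar g-f_m)^2\}=\oh_\pr(\sigma_m^2).
\]
The Lindeberg condition gives both $\sqrt nP_n(\eps_m)/\sigma_m\rightsquigarrow\mathcal N(0,1)$ and $P_n(\eps_m^2)/\sigma_m^2\to1$ in probability, as in \cite{PS}. Both assertions follow.
\end{proof}

\subsection{Tools for the lower bounds}

Let $Z$ have density proportional to $(11-z^2)_+^4$, written $e^{-\psi(z)}$ for $z^2<11$. It has mean zero and variance one. The function $\psi''(z)=8(11+z^2)/(11-z^2)^2$ is positive, and $\psi''(Z)$ has finite variance. Put $C_0=\E\psi''(Z)+1$. For independent copies $Z_1,Z_2,\ldots$, there is a random variable $Y\ge0$ such that
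\begin{equation}\label{eq:walk}
 \sum_{j\le r}\psi''(Z_j)\le C_0r+Y\quad\text{for all }r,\qquad\E Y\lesssim1 .
\end{equation}
Indeed, the supremum of a random walk whose increments have mean $-1$ has expectation at most half of their variance \cite{Kingman}.

We describe hard instances by the distribution of the \emph{row} $(f,h_1,h_2,\ldots)$. It depends on a parameter $\Theta$, whose finitely many coordinates are independent copies of $Z$. In the \emph{row model}, $\Theta$ is drawn first, and each new point chosen by the algorithm receives an independent row with this distribution.

\begin{lemma}\label{l:rows}
Suppose that an algorithm has expected cost at most $T$ and mean squared error at most $e^2$ on every instance whose row has one of the given distributions. Run it in the row model, interrupting it before its cost would exceed $4T$, and let $F$ be the event that it finishes. Then
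\[
 \pr(F)\ge3/4,\qquad\E\{(\hat\mu-\mu)^2\1_F\}\le e^2 .
\]
\end{lemma}

\begin{proof}
Write the row as a measurable function $H_\Theta(U)$ of a uniform variable $U$. For independent uniform variables $U_0,\ldots,U_{N-1}$, consider the random instance
\[
 x\mapsto H_\Theta\bigl((Nx+U_{\lfloor Nx\rfloor})\bmod1\bigr),\qquad x\in[0,1).
\]
The inner map preserves Lebesgue measure, so every realization has the prescribed row distribution. Both inequalities hold for this random instance, the first by Markov's inequality. The interrupted algorithm can be coupled with its version in the row model until it chooses two distinct points with the same $\lfloor Nx\rfloor$. In the row model it chooses finitely many points, whose law does not depend on $N$. The probability that the coupling fails thus tends to zero as $N\to\infty$. Pass to the limit, truncating the squared error and then using monotone convergence.
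\end{proof}

From now on we work in the row model. Number the rows $i\le4T$ in order of appearance, adding unused rows if necessary. Let $w_i$ now denote the amount spent on row $i$, so that $\sum_iw_i\le4T$. In each construction, row $i$ contains independent copies $Z_{ij}$ of $Z$. Let $\omega$ be the vector consisting of $\Theta$ and the $Z_{ij}$ with $j<2L$, for some $L\in\Dy$. All other variables, including the randomness of the algorithm, are called \emph{auxiliary}. They are independent of $\omega$. Given the auxiliary variables, every answer will be either a constant or one of finitely many linear functions of $\omega$. The integral will be a fixed linear function $\mu(\omega)$.

Let $\mathcal F$ be generated by the auxiliary variables and the answers. A \emph{move} is a bounded $\mathcal F$-measurable vector $v$ that vanishes outside $F$ and is annihilated by all the linear functions that were evaluated. Its \emph{information} is $\mathcal I=\sum_av_a^2\psi''(\omega_a)$. The next lemma is a van Trees inequality \cite{GL} in which the direction is chosen after the algorithm has stopped.

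\begin{lemma}\label{l:move}
For every move, $\{\E\mu(v)\}^2\le e^2\,\E\mathcal I$.
\end{lemma}

\begin{proof}
Fix the auxiliary variables. The event that the algorithm evaluates a particular sequence of linear functions is determined by the values of those functions. Given $\mathcal F$, the vector $\omega$ therefore lies in the affine subspace specified by the answers, with a density proportional to the restriction of its unconditional density $\pi$. The vector $v$ is parallel to this subspace.

The function $\pi$ is twice continuously differentiable and has compact support. With $V=\sum_av_a\psi'(\omega_a)$, we have $\partial_v\pi=-V\pi$ and $\partial_v^2\pi=(V^2-\mathcal I)\pi$ where $\pi>0$, and both derivatives vanish elsewhere. Integration by parts within the subspace gives, on $F$,
\[
 \E[\{\mu(\omega)-\hat\mu\}V\mid\mathcal F]=\mu(v),\qquad\E(V^2\mid\mathcal F)=\E(\mathcal I\mid\mathcal F).
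\]
Take expectations, and apply the Cauchy--Schwarz inequality and Lemma~\ref{l:rows}.
\end{proof}

\paragraph{Coefficients.}
For $k\in\Dy$, call $\{k,\ldots,2k-1\}$ \emph{block $k$}. Each integrand will contain a sum $\sum_{j<2L}b_jZ_j$, where $Z_j$ is in the span of $h_{2j-1}$ and $h_{2j}$, and
\begin{equation}\label{eq:tails}
 \sum_{j\ge k}b_j^2\le4s_k^2\qquad(k\in\Dy).
\end{equation}
Given $m\ge0$, let $k$ be the smallest element of $\Dy$ exceeding $m/4$. The distance of this sum from the span of $h_0,\ldots,h_m$ is at most
\begin{equation}\label{eq:dist}
 \Bigl(\sum_{j>m/2}b_j^2\Bigr)^{1/2}\le2s_k\le2D^2s_m .
\end{equation}
It suffices to verify Condition~\ref{c:app} up to a constant factor, since $f$ can be rescaled.

\paragraph{Masks.}
For $K\in\Dy$, the \emph{mask of size $K$} has coefficients
\begin{equation}\label{eq:mask}
 b_j=\sqrt{\kappa_K}/k\quad\text{for $j$ in block $k$, }c\le k\le K,
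\end{equation}
and $b_j=0$ otherwise. For $c\le k\le K$, the tail in \eqref{eq:tails} is at most $2\kappa_K/k\le4s_k^2$. By monotonicity, \eqref{eq:tails} holds for all $k$.

Call a row in which $f$ was evaluated \emph{light} if $w_i<K/4$, and \emph{heavy} otherwise. Whenever a mask is used, $h_{2j-1}=Z_j$ will be the only control variate that involves $Z_j$, for every $j<K$. In a light row, take $k\in\Dy$ with $2w_i<k\le4w_i$. Then $c<k<K$, and at least half of the $Z_{ij}$ in block $k$ have not been evaluated. A change in the value of $f$ of size at most $\sqrt{\kappa_K}$ can be cancelled by shifting these unevaluated variables by a common amount of size at most $2$. By \eqref{eq:walk}, the information of this shift is at most $4(2C_0k+Y_i)\lesssim w_i+Y_i$. Summing over $i\le4T$, we conclude that
\begin{equation}\label{eq:light}
 \text{all cancellations in light rows together have expected information}\lesssim T .
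\end{equation}
This holds however the algorithm selects its rows, because \eqref{eq:walk} is valid for all $r$ at once.

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{t:ortho}]
Let $U$ be uniform on $[0,1)$ and independent of $Z_1,Z_2,\ldots$. Let $h_{2j-1}=Z_j$, and let $h_{2j}$ be the $j$th nonconstant Walsh--Paley function of $U$. These functions are centered, orthonormal and bounded by $\sqrt{11}$.

Let $K$ be the smallest element of $\Dy$ with $K\max(c,K)\ge32T$. Then $K\le64M_T$ and $K(c+K)\le256T$. Take $L=K$, the mask \eqref{eq:mask}, and
\[
 f=\delta\,\Theta_{\lfloor KU\rfloor}+\sum_jb_jZ_j,\qquad\delta^2=\frac{K\kappa_K}T,\qquad\text{so that}\quad\mu=\frac\delta K\sum_{u=0}^{K-1}\Theta_u .
\]
The first term of $f$ lies in the span of $h_0,\ldots,h_{2K}$ and is bounded by $\sqrt{11}\,\delta\le16\sqrt{11}\,s_K$. Together with \eqref{eq:dist}, this gives $\sigma_m\lesssim s_m$ for all $m$.

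A heavy row costs at least $\max(c,K)/4$, so there are at most $K/2$ of them. Let $\mathcal U$ be the set of $u\in\{0,\ldots,K-1\}$ that do not occur as $\lfloor KU\rfloor$ in a heavy row. It has at least $K/2$ elements. On $F$, shift $\Theta_u$ by $\sqrt{\kappa_K}/\delta$ for every $u\in\mathcal U$. This changes no control variate and no answer in a heavy row. In a light row it changes $f$ by at most $\sqrt{\kappa_K}$, which we cancel with the mask. We obtain a move with
\[
 \E\mu(v)\ge\tfrac38\sqrt{\kappa_K},\qquad\E\mathcal I\lesssim K\kappa_K/\delta^2+T=2T,
\]
by \eqref{eq:light}. Lemma~\ref{l:move} and \eqref{eq:stable} give $e^2\gtrsim\kappa_K/T\gtrsim\kappa_{M_T}/T$.
\end{proof}

It remains to account for the leverage threshold.

\begin{lemma}\label{l:peaks}
Let $K=K_{256T}$ and suppose that $K\le\sqrt T$.
\begin{enumerate}
\item[(i)] If $K\ge c$, then $e(T)^2\gtrsim\kappa_K/T$.
\item[(ii)] If $L\in\Dy$ and $K\le L\le\min(c,\sqrt T)$, then $e(T)\gtrsim T^{-1/2}\sum_{K\le k\le L}s_k\sqrt k$.
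\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: coefficients.} We choose coefficients $b_j$ satisfying \eqref{eq:tails} and a union $J$ of blocks $k\in[K,L]$. With $\Lambda=\sum_{j\in J}b_j$, we shall prove that $e(T)\gtrsim\Lambda/\sqrt T$.

In case (i), take $L=K$, use the mask \eqref{eq:mask}, and let $J$ be block $K$. Then $\Lambda=\sqrt{\kappa_K}$.

In case (ii), put $u_k=(s_k^2-s_{2k}^2)^{1/2}$ for $K\le k<L$, $u_L=s_L$ and $\Lambda_0=\sum_ku_k\sqrt k$. Since $s_k\le\sum_{k'\ge k}u_{k'}$, we have $\sum_{K\le k\le L}s_k\sqrt k\le4\Lambda_0$. Let $J$ be the union of the blocks for which $u_k\sqrt k\ge\Lambda_0k/(4L)$. Put $b_j=u_k/\sqrt k$ on these blocks and $b_j=0$ elsewhere. Then \eqref{eq:tails} holds by telescoping, and $\Lambda_0/2\le\Lambda\le\Lambda_0$.

In both cases, put
\[
 p_j=\frac{\Lambda}{64Tb_j},\qquad j\in J .
\]
For $j$ in block $k$ we have $\Lambda\ge kb_j\ge\Lambda k/(4L)$. Hence
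\begin{equation}\label{eq:p}
 \frac1{p_j}\le\frac{64T}K\le\frac{Q_K}4,\qquad
 \sum_{j\in J}p_j\le\sum_{k\le L}\frac{kL}{16T}\le\frac18,\qquad
 \sum_{j\in J}\frac1{p_j}=64T .
\end{equation}

\emph{Step 2: the instance.} Let each row contain disjoint events $E_j$, $j\in J$, of probabilities $p_j$, independent of its variables $Z_j$. For $j\in J$, put $\theta_j=\sqrt{p_j}\,\Theta_j/30$ and
\[
 h_{2j}=\frac{\1_{E_j}-p_j}{\sqrt{p_j}},\qquad h_{2j-1}=Z_j-\frac{\Theta_j}{30}\,h_{2j}.
\]
For $j\notin J$, put $\theta_j=0$ and $h_{2j-1}=Z_j$, and let $h_{2j}$ be an independent symmetric sign. Define
\[
 f=\sum_jb_j(Z_j+\theta_j),\qquad\text{so that}\quad\mu=\sum_{j\in J}b_j\theta_j .
\]
All control variates are centered. Outside $E_j$, however, $h_{2j-1}$ equals $Z_j+\theta_j$.

We check the conditions. By \eqref{eq:p}, the Gram matrices of the $h_{2j}$ have eigenvalues in $[7/8,1]$. The $Z_j$ are orthonormal and independent of the $h_{2j}$, and $|\Theta_j|/30\le1/8$. The eigenvalues of $G_m$ thus lie in $[(7/8)^3,(9/8)^2]\subset[1/2,2]$. Next, $Q_K>256T/K\ge256$. For $j\in J$ we have $2j-1\ge K$, and
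\[
 h_{2j}^2\le Q_K/4,\qquad h_{2j-1}^2\le22+Q_K/128\le Q_K .
\]
The squares of the other control variates are at most $11$, so Condition~\ref{c:env} holds. Condition~\ref{c:app} follows from \eqref{eq:dist}, after rescaling. Since the $E_j$ are disjoint, we also have $\sum_{j=1}^mh_j^2\le24m+Q_m/3$. Hence $q_m\le48m+2Q_m/3$, which justifies Remark~\ref{r:lev}.

\emph{Step 3: few peaks are found.} Say that $j\in J$ is \emph{found} if $h_{2j-1}$ or $h_{2j}$ is evaluated in a row in which $E_j$ occurs. Condition on $\omega$. The integrand does not involve the events $E_j$, and an evaluation of $h_{2j-1}$ or $h_{2j}$ depends on them only through $\1_{E_j}$. Given the past, such an evaluation finds $j$ for the first time with probability at most $p_j/(1-\sum_{j'}p_{j'})\le2p_j$. There are at most $4T$ evaluations, so
\begin{equation}\label{eq:found}
 \E\sum_{j\text{ found}}b_j\le8T\max_{j\in J}b_jp_j=\Lambda/8 .
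\end{equation}

\emph{Step 4: the move.} Let $\mathcal U$ be the set of $j\in J$ that are not found. On $F$, make the following shifts.
\begin{enumerate}
\item For $j\in\mathcal U$, shift $\Theta_j$ by $30/\sqrt{p_j}$, so that $\theta_j$ increases by one.
\item In every heavy row, shift $Z_{ij}$ by $-1$ for all $j\in\mathcal U$.
\item In every other row, shift $Z_{ij}$ by $-1$ for those $j\in\mathcal U$ for which $h_{2j-1}$ was evaluated there.
\item In every light row, cancel the remaining change in $f$ with the mask.
\end{enumerate}
Light rows exist only in case (i), since in case (ii) we have $c\ge K$. The change to be cancelled lies in $[0,\Lambda]=[0,\sqrt{\kappa_K}]$, and the blocks used for this purpose are disjoint from $J$. Every evaluated $h_{2j-1}$ with $j\in\mathcal U$ equals $Z_{ij}+\theta_j$ and is unchanged. No other evaluated control variate involves a shifted variable. The shifts therefore define a move. By \eqref{eq:found},
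\[
 \E\mu(v)=\E\Bigl(\1_F\sum_{j\in\mathcal U}b_j\Bigr)\ge\tfrac34\Lambda-\tfrac18\Lambda\ge\Lambda/2 .
\]

\emph{Step 5: its information.} The first shifts have expected information $\lesssim\sum_j1/p_j\lesssim T$, and the fourth are covered by \eqref{eq:light}. A heavy row has $w_i\ge L/4$ in both cases. By \eqref{eq:walk}, its information is at most $2C_0L+Y_i\lesssim w_i+Y_i$, so the second shifts also contribute $\lesssim T$.

For the third shifts, fix a row $i$ and condition on all variables other than $(Z_{ij})_{j\in J}$. List these variables in the order in which the corresponding $h_{2j-1}$ are first evaluated in row $i$, and then append the remaining ones in their natural order. In case (ii), end the first part of the list as soon as $f$ is evaluated in this row. Such a row is heavy and receives no shifts of the third kind.

The index of each successive entry depends on $(Z_{ij})_{j\in J}$ only through the earlier entries and, in case (i), through $\sum_{j\in J}Z_{ij}$, because $b_j$ is then constant on $J$. Given the unordered set of values, each entry is consequently uniform among the values not yet listed. The list thus consists of independent copies of $Z$. The variables shifted in the third item are among its first $\lfloor w_i\rfloor$ entries. Applying \eqref{eq:walk} to the list bounds their information by $C_0w_i+Y_i'$, with $\E Y_i'\lesssim1$. Summing over $i\le4T$, we obtain $\E\mathcal I\lesssim T$, and Lemma~\ref{l:move} completes the proof.
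\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $C\in\Dy$ be such that the expected cost in Theorem~\ref{t:upper} is at most $CT$. If $T\ge Cc$, apply that theorem with $T/C$ and use $\Phi_{T/C}\lesssim\Phi_T$. If $c\le T<Cc$, then $M_T\le C$ and $\Phi_T\gtrsim s_0\sqrt T$, so a single evaluation of $f$ at a random point suffices. This proves the upper bound.

For the lower bound, put $M=M_T\le\sqrt T$ and $K=K_{256T}$. By \eqref{eq:stable}, $\Phi_T\lesssim\Phi(M,K)$. There are three cases.

If $K>M$, then $\Phi(M,K)^2=\kappa_M$, and Theorem~\ref{t:ortho} applies.

If $c\le K\le M$, then $\Phi(M,K)\le2\sqrt{\kappa_K}$, and Lemma~\ref{l:peaks}(i) applies.

If $K\le M$ and $K<c$, let $L$ be the largest element of $\Dy$ not exceeding $\min(c,M)$. Then $K\le L$ and
\[
 \Phi(M,K)\le s_L\sqrt{2c}+\sum_{K\le k\le L}s_k\sqrt k .
\]
The sum is $\lesssim\sqrt T\,e(T)$ by Lemma~\ref{l:peaks}(ii). If $L>c/2$, the first term is at most twice the last term of the sum. Otherwise $L=M$, and the first term is at most $\sqrt{2\kappa_M}$, which is $\lesssim\sqrt T\,e(T)$ by Theorem~\ref{t:ortho}.
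\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Both $M_T$ and $K_T$ tend to infinity, so $\Phi_T^2\to\inf_{k\in\Dy}(c+k)s_k^2$. Since $(s_m)$ is positive and nonincreasing, this infimum vanishes if and only if $\liminf ms_m^2=0$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Bakh} Bakhvalov, N. S. (2015). On the approximate calculation of multiple integrals. \emph{J. Complexity} \textbf{31}, 502--516. Translation of the Russian original of 1959.

\bibitem{CSS} Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. \emph{J. Mach. Learn. Res.} \textbf{12}, 2857--2878.

\bibitem{CM} Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} \textbf{3}, 181--203.

\bibitem{Uniform} Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. In \emph{Proc. Innovations in Theoretical Computer Science}, 181--190.

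\bibitem{CDMR} Creutzig, J., Dereich, S., M\"uller-Gronbach, T. and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. \emph{Found. Comput. Math.} \textbf{9}, 391--429.

\bibitem{Giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} \textbf{56}, 607--617.

\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.

\bibitem{GW} Glynn, P. W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. \emph{Oper. Res.} \textbf{40}, 505--520.

\bibitem{HK} Hazan, E. and Koren, T. (2012). Linear regression with limited observation. In \emph{Proc. 29th International Conference on Machine Learning}.

\bibitem{Heinrich} Heinrich, S. (2001). Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. \textbf{2179}, 58--67.

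\bibitem{Kingman} Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika} \textbf{49}, 315--324.

\bibitem{Krieg} Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} \textbf{49}, 385--403.

\bibitem{LPS} Leluc, R., Portier, F. and Segers, J. (2021). Control variate selection for Monte Carlo integration. \emph{Statist. Comput.} \textbf{31}, article 50.

\bibitem{MN} Migliorati, G. and Nobile, F. (2022). Stable high-order randomized cubature formulae in arbitrary dimension. \emph{J. Approx. Theory} \textbf{275}, 105706.

\bibitem{Nak} Nakatsukasa, Y. (2018). Approximate and integrate: variance reduction in Monte Carlo integration via function approximation. arXiv:1806.05492.

\bibitem{NSW} Needell, D., Srebro, N. and Ward, R. (2016). Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{Math. Program.} \textbf{155}, 549--573.

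\bibitem{NSU} Neumayer, S., Sch\"afer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

\bibitem{PS} Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} \textbf{56}, 1168--1186.

\bibitem{SU} Schaden, D. and Ullmann, E. (2020). On multilevel best linear unbiased estimators. \emph{SIAM/ASA J. Uncertain. Quantif.} \textbf{8}, 601--635.

\bibitem{SV} Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} \textbf{15}, 262--278.

\end{thebibliography}

\end{document}
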